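\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{From the Crandall--Ishii--Lions structure condition to stochastic
differential games with regular coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hamiltonian of a stochastic differential game with Lipschitz
coefficients satisfies the structure condition of Crandall, Ishii and
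Lions. We prove converses, without assuming non-degeneracy. Every
continuous proper Hamiltonian on $\R^d$ which satisfies the structure
condition comes from a game whose coefficients obey Krylov's monotonicity
condition, uniformly in the actions, up to a factor diverging as slowly as
we wish. This factor cannot be dropped. The Lipschitz form of the structure
condition holds if and only if there is a game with uniformly Lipschitz
coefficients, and for a convex Hamiltonian $H(x,p,X)$ one player then
suffices. The last result rests on a Lipschitz selection theorem for convex
sets of covariance matrices. As an application, under uniform continuity
assumptions, we represent the solution of the variational inequality with
bilateral constraints as the value of a game with control and stopping.
\end{abstract}

\section{Introduction and preliminaries}

We ask which second order degenerate elliptic equations come from
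stochastic differential games. Ghosh and Mallikarjuna Rao \cite{GR} solve
variational inequalities with bilateral constraints by turning them into
Isaacs equations of the kind treated by Fleming and Souganidis \cite{FS}.
Their Hamiltonian is given from the start as an inf-sup of linear operators
whose coefficients are regular in the state, uniformly in the actions. They
close by suggesting that a general Hamiltonian can be brought to this form.
The analytic theory, on the other hand, is built on the structure condition
of Crandall, Ishii and Lions \cite{CIL}, which does not mention a game.
Games with Lipschitz coefficients are its main example \cite{CIL,Is2}. In
this paper we recover a game with regular coefficients from the structure
condition alone. We also determine exactly which Hamiltonians occur in
\cite{GR}, and show that the convex ones come from control problems with
Lipschitz coefficients.

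For first order equations, representations by games go back to Evans and
Souganidis \cite{ES} and Ishii \cite{Is1}; for the convex case see
\cite{FrS,Ra}. Max-min formulas for second order operators are found in
\cite{Ev,GS,Ka}, and Kohn and Serfaty \cite{KS} approximate general
equations by deterministic games. It is not hard to find some formula. If
$H(x,X)$ is non-decreasing and Lipschitz in $X$, then for large $\Lambda$
\[
H(x,X)=\min_Y\ \max_{0\le a\le\Lambda I}
\big[\tfrac12\tr(a(X-Y))+H(x,Y)\big].
\]
But the payoffs $H(\cdot,Y)$ are not equicontinuous, even for
$H=\tr(a(x)X)$ with $a$ smooth and non-constant, so the regularity on which
\cite{FS,GR} rely is lost. As far as we know, it has not been derived from
the structure condition before for degenerate nonlinear second order
operators, convex or not. We now state the problem.

Let $S^d$ be the space of symmetric $d\times d$ matrices and $S^d_+$ its
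non-negative cone. Matrices carry the Hilbert--Schmidt norm. Let
$\mathcal E=\R\times\R^d\times S^d$, with norm $|s|+|p|+|X|$. A
\emph{modulus} is a function $\omega:[0,\infty)\to[0,\infty]$ with
$\omega(0+)=\omega(0)=0$. For $\alpha>0$ we write
\[
X\preceq_\alpha Y\quad\text{if}\quad
X\xi\cdot\xi-Y\eta\cdot\eta\le\alpha|\xi-\eta|^2
\quad\text{for all }\xi,\eta\in\R^d .
\]
This implies $X\le Y$, $X\le\alpha I$ and $Y\ge-\alpha I$. Let
$H:\R^d\times\mathcal E\to\R$. We always assume that $H$ is continuous and
proper, that is:

\medskip\noindent
(A1) $H(x,s,p,X)$ is continuous, non-increasing in $s$ and non-decreasing
in $X$.

\medskip\noindent
The structure condition \cite[(3.14)]{CIL} for the equation
$\lambda v=H(x,v,Dv,D^2v)$ reads as follows.

\medskip\noindent
(A2) There is a modulus $\omega$ such that
\begin{equation}\label{cil}
H(x,s,\alpha(x-y),X)-H(y,s,\alpha(x-y),Y)\le\omega(\alpha|x-y|^2+|x-y|)
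\end{equation}
whenever $\alpha>0$, $X\preceq_{3\alpha}Y$, $X\ge-3\alpha I$ and
$Y\le3\alpha I$.

\medskip\noindent
The number $3$ is a matter of convention. To obtain exact equivalences we
use the following variant, where $\nu>0$. We shall see that (A2) lies
between (A2$_3$) and (A2$_1$).

\medskip\noindent
(A2$_\nu$) There is a modulus $\omega$ such that \eqref{cil} holds whenever
$X\preceq_{\nu\alpha}Y$.

\medskip\noindent
We also consider the stronger, Lipschitz form of the structure condition.

\medskip\noindent
(A3) There is $C>0$ such that, whenever $X\preceq_\alpha Y$,
\[
H(x,s,p,X)-H(y,s,p,Y)\le C\big(\alpha|x-y|^2+(1+|p|)|x-y|\big).
\]

By a \emph{representation} of $H$ we mean a family of linear operators
\[
\ell_{mn}(x,s,p,X)=\tfrac12\tr(\sigma_{mn}(x)\sigma_{mn}(x)^*X)
+b_{mn}(x)\cdot p-c_{mn}s+r_{mn}(x),\qquad m,n\in\N,
\]
such that
\begin{equation}\label{rep}
H=\inf_m\sup_n\ell_{mn}=\sup_n\inf_m\ell_{mn}.
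\end{equation}
Here $c_{mn}\ge0$ is a constant, and each $\sigma_{mn}$, $b_{mn}$, $r_{mn}$
is bounded and Lipschitz, with values in $\R^{d\times d}$, $\R^d$, $\R$
respectively. The problem is to obtain regularity which is uniform in $m,n$.

In \S2 we construct such representations, and in \S3 we treat convex
Hamiltonians. In \S4 we apply the results to games with control and
stopping. Section 5 sums up.

\section{Representation of Hamiltonians}

The idea is that $\alpha$ in \eqref{cil} is the Lagrange multiplier of a
constraint on the coefficients at two points. We begin with three lemmas.

\begin{lemma}\label{chain}
Assume {\rm(A1)}. Then {\rm(A2$_3$)} implies {\rm(A2)}, and {\rm(A2)}
implies {\rm(A2$_1$)}, with the same modulus. If {\rm(A2$_\nu$)} holds,
then for every $\eps>0$ there is $C_\eps>0$ such that it holds with
$\eps+C_\eps t$ in place of $\omega(t)$.
\end{lemma}

\begin{proof}
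Let $X\preceq_\alpha Y$ and $1/\alpha=1/\alpha_1+1/\alpha_2$ with
$\alpha_i>0$. Since $X<\alpha_1I$, the formula
$Z\zeta\cdot\zeta=\max_\xi[X\xi\cdot\xi-\alpha_1|\xi-\zeta|^2]$ defines
$Z\in S^d$. From
$\alpha|\xi-\eta|^2\le\alpha_1|\xi-\zeta|^2+\alpha_2|\zeta-\eta|^2$ we get
$X\preceq_{\alpha_1}Z\preceq_{\alpha_2}Y$. By induction, for every $N$
there is a chain
\[
X=X_0\preceq_{N\alpha}X_1\preceq_{N\alpha}\dots\preceq_{N\alpha}X_N=Y .
\]
For $N=3$ the pair $X_1,X_2$ is admissible in (A2), and $X\le X_1$,
$X_2\le Y$. This gives the second implication. The first is obvious.

Now assume (A2$_\nu$), and choose $\delta>0$ with $\omega\le\eps$ on
$[0,\delta]$. Given $x,y,\alpha$ and $X\preceq_{\nu\alpha}Y$, put
$t=\alpha|x-y|^2+|x-y|$ and $N=\lfloor t/\delta\rfloor+1$. Cut the segment
from $x$ to $y$ into $N$ equal pieces and take a chain of length $N$ from
$X$ to $Y$. On each piece apply \eqref{cil} with $N\alpha$ in place of
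$\alpha$. The gradient is always $\alpha(x-y)$ and the argument of $\omega$
is $t/N\le\delta$. Summing, we get the bound $N\eps\le\eps+\eps t/\delta$.
\end{proof}

For $a,a'\in S^d_+$ define $\beta(a,a')\ge0$ by
\begin{equation}\label{beta}
\beta(a,a')^2=\sup\{\tr(aX)-\tr(a'Y):X\preceq_1Y\}.
\end{equation}
This is the Bures--Wasserstein distance. The following facts are known;
see \cite{BJL,OP}.

\begin{lemma}\label{bures}
If $a=\sigma\sigma^*$ and $a'=\sigma'\sigma'^*$ with $d\times k$ matrices
$\sigma,\sigma'$, then $\beta(a,a')\le|\sigma-\sigma'|$, and equality holds
for some pair of square matrices. Moreover $\beta$ is a metric, $\beta^2$
is jointly convex, $\beta(a+e,a'+e)\le\beta(a,a')$ for $e\in S^d_+$, and
\begin{equation}\label{ay}
\beta(a,a')\le|\sqrt a-\sqrt{a'}|\le\sqrt2\,\beta(a,a').
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows by applying $X\preceq_1Y$ to the columns of
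$\sigma,\sigma'$. If $a,a'>0$, take $T>0$ with $TaT=a'$, and put $X=I-T$,
$Y=T^{-1}-I$. Then
\[
X\xi\cdot\xi-Y\eta\cdot\eta=|\xi-\eta|^2-|T^{1/2}\xi-T^{-1/2}\eta|^2,
\]
so equality holds for $\sigma=\sqrt a$, $\sigma'=T\sigma$. Convexity is
clear from \eqref{beta}, and the inequality involving $e$ follows from
$X\le Y$. Taking $e=\eps I$ and letting $\eps\to0$, we obtain optimal
square factors in the singular case too. Two square factors of the same
matrix differ by an orthogonal matrix on the right, so $\beta$ is a metric.
The last inequality in \eqref{ay} is the Araki--Yamagami inequality
$|\sqrt{\sigma\sigma^*}-\sqrt{\sigma'\sigma'^*}|\le\sqrt2\,|\sigma-\sigma'|$
of \cite{AY}.
\end{proof}

\begin{lemma}\label{sep}
Let $V$ be a finite dimensional normed space. Let
$\K\subset V\times[0,\infty)$ be non-empty and closed under addition and
under multiplication by positive numbers. Let $g$ be an affine function on
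a non-empty compact convex set $J\subset V$, and let $\Lambda\ge0$ satisfy
\begin{equation}\label{sephyp}
g(e)\le t+\Lambda|e-k|\qquad\text{for all }e\in J,\ (k,t)\in\K.
\end{equation}
Then there is a linear functional $\phi$ of norm at most $\Lambda$ such
that $\phi\ge g$ on $J$ and $\phi(k)\le t$ for all $(k,t)\in\K$.
\end{lemma}

\begin{proof}
The function $N(e)=\inf\{t+\Lambda|e-k|:(k,t)\in\K\}$ is sublinear. It
satisfies $0\le N(e)\le\Lambda|e|$, $N(k)\le t$ for $(k,t)\in\K$, and
$N\ge g$ on $J$. It is the maximum of the compact convex set of linear
functionals $\phi\le N$. Apply the minimax theorem to $\phi(e)-g(e)$.
\end{proof}

We now prove the main result. No growth condition is imposed on $H$.

\begin{theorem}\label{main}
Assume {\rm(A1)} and let $\nu>0$.
\begin{enumerate}
\item[\rm(i)] Condition {\rm(A2$_\nu$)} holds if and only if, for every
function $\kappa:(0,\infty)\to[1,\infty)$ with $\kappa(0+)=\infty$, there
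are a constant $K$, a modulus $\varpi$ and a representation of $H$ such
that for all $m,n$ and $x\ne y$
\begin{gather}
(b_{mn}(x)-b_{mn}(y))\cdot(x-y)+\tfrac\nu2|\sigma_{mn}(x)-\sigma_{mn}(y)|^2
\le K\kappa(|x-y|)\,|x-y|^2,\label{mono}\\
|r_{mn}(x)-r_{mn}(y)|\le\varpi(|x-y|).\label{rmod}
\end{gather}
\item[\rm(ii)] Condition {\rm(A2$_\nu$)} holds with a linear modulus if and
only if some representation satisfies \eqref{mono} with $\kappa\equiv1$ and
\eqref{rmod} with a linear modulus.
\item[\rm(iii)] Condition {\rm(A3)} holds if and only if $H$ has a
representation in which all $\sigma_{mn}$, $b_{mn}$, $r_{mn}$ have a common
Lipschitz constant.
\end{enumerate}
If $H$ is Lipschitz in $(s,p,X)$ uniformly in $x$, then in each case
$\sigma_{mn},b_{mn},c_{mn}$ can also be taken uniformly bounded.
\end{theorem}

\begin{proof}
Suppose a representation satisfies \eqref{mono} and \eqref{rmod}. By Lemma
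\ref{bures}, for $X\preceq_{\nu\alpha}Y$ the left side of \eqref{cil} is at
most
\begin{equation}\label{easy}
K\kappa(|x-y|)\,\alpha|x-y|^2+\varpi(|x-y|).
\end{equation}
This proves the `if' part of (ii), and that of (iii) is similar. If
(A2$_\nu$) fails, the left side of \eqref{cil} stays above a positive
number along a sequence with $\rho_i=|x_i-y_i|\to0$ and
$\alpha_i\rho_i^2\to0$. By (A1), $\rho_i>0$, and we may take $\rho_i$
strictly decreasing. The choice
$\kappa=\max\{1,(\alpha_i\rho_i^2)^{-1/2}\}$ on $(\rho_{i+1},\rho_i]$ then
contradicts \eqref{easy}. This proves the `if' part of (i). We prove the
three converses together.

\smallskip\noindent\emph{Step 1. Constants.}
In case (i) take $C_\eps$ from Lemma \ref{chain}, and put $K=9C_1$ and
\[
L_\rho=K\inf_{t>0}\kappa(t)\max\{1,t/(2\rho)\},\qquad\rho>0.
\]
Then $L_\rho\ge K$, and $L_\rho\to\infty$ as $\rho\to0$. Hence the function
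$\inf\{\eps+3C_\eps\rho:9C_\eps\le L_\rho\}$ of $\rho$ is at most
$1+3C_1\rho$ and tends to $0$ as $\rho\to0$. So it is majorized by a finite,
concave, non-decreasing modulus $\varpi$. In case (ii), where
$\omega(t)=Ct$ with $C>0$, put $L_\rho=K=9C$ and $\varpi(\rho)=3C\rho$. In
both cases
\begin{equation}\label{Lrho}
L_\rho\min\{t^2,2\rho t\}\le K\kappa(t)t^2\qquad\text{for all }t>0,
\end{equation}
and the left side of \eqref{cil} is at most
$L_\rho\alpha\rho^2+\varpi(\rho)$ when $|x-y|\le3\rho$ and
$X\preceq_{\nu\alpha}Y$. In case (iii) put $\varpi(\rho)=3C\rho$.

\smallskip\noindent\emph{Step 2. Actions.}
Enumerate as $B_m\times J_m$ all products of closed balls $B_m\subset\R^d$
and $J_m\subset\mathcal E$ with rational centres and a common rational
radius $\eta_m>0$. Let $\hat B_m,\hat J_m$ be the concentric balls of
radius $2\eta_m$. Let $\gamma_m^+$ and $\gamma_m^-$ be the maximum and the
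minimum of $H$ on $\hat B_m\times\hat J_m$. We shall construct $\ell_{mn}$
so that
\begin{equation}\label{promise}
\ell_{mn}\le\gamma_m^+\ \text{ on }B_m\times J_m,\qquad
\ell_{mn}\ge\gamma_n^-\ \text{ on }B_n\times J_n .
\end{equation}
Since $H$ is continuous, this gives
$\inf_m\sup_n\ell_{mn}\le H\le\sup_n\inf_m\ell_{mn}$, and hence \eqref{rep}.

\smallskip\noindent\emph{Step 3. Separation.}
Fix $m,n$ and put $\rho=\dist(B_m,B_n)$. Call the pair \emph{near} if
$\rho<\eta_m+\eta_n$, and \emph{far} otherwise. In the near case $\hat B_m$
meets $\hat B_n$, and we put $\mu=0$. In the far case $\rho\le|h|\le3\rho$
on the convex set $B_n-B_m$, and we put $\mu=\varpi(\rho)$. Let $\K$
consist of all $(k,k',t)$ with $k=(s,p,X)$, $k'=(s',p,Y)$, $s\ge s'$ and
$t\ge0$ which satisfy the following.
\begin{itemize}
\item Near case: $X\le Y$.
\item Far case of (i), (ii): for some $\alpha>0$,
$p\in\alpha(B_n-B_m)$, $X\preceq_{\nu\alpha}Y$ and $t\ge L_\rho\alpha\rho^2$.
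\item Far case of (iii): for some $\alpha>0$, $X\preceq_\alpha Y$ and
$t\ge9C\alpha\rho^2+3C\rho|p|$.
\end{itemize}
This set is closed under sums and positive multiples. By (A1), Step 1 and,
in case (iii), (A3), for each $(k,k',t)\in\K$ there are $x\in\hat B_n$ and
$y\in\hat B_m$ with
\[
H(x,k)-H(y,k')\le t+\mu .
\]
Give $V=\mathcal E\times\mathcal E$ the sum norm, and let $J=J_n\times J_m$
and $g\equiv\gamma_n^--\gamma_m^+-\mu$. If $H$ is Lipschitz in $(s,p,X)$,
the last inequality gives \eqref{sephyp} with $\Lambda$ equal to the
Lipschitz constant. In general it gives $g\le t$ whenever $(k,k')$ is
within $\min\{\eta_m,\eta_n\}$ of $J$, so \eqref{sephyp} holds with
$\Lambda=|g|/\min\{\eta_m,\eta_n\}$.

Write the functional given by Lemma \ref{sep} as $\phi_1(k)-\phi_0(k')$,
where
\[
\phi_i(s,p,X)=\tfrac12\tr(a_iX)+b_i\cdot p-c_is .
\]
Its coefficients are bounded by $2\Lambda$. Put
$r_0=\gamma_m^+-\max_{J_m}\phi_0$ and $r_1=r_0+\mu$. Then
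\begin{equation}\label{ends}
\phi_0+r_0\le\gamma_m^+\ \text{ on }J_m,\qquad
\phi_1+r_1\ge\gamma_n^-\ \text{ on }J_n .
\end{equation}
The closure of $\K$ contains $((s,0,X),(s',0,Y),0)$ whenever $s\ge s'$ and
$X\le0\le Y$. Hence $a_0,a_1\ge0$ and $c_0=c_1\ge0$. Put $c_{mn}=c_0$, and
choose square factors $\sigma_i$ of $a_i$ with
$|\sigma_1-\sigma_0|=\beta(a_1,a_0)$.

\smallskip\noindent\emph{Step 4. Extension to $\R^d$.}
In the near case $(k,k,0)\in\K$ for all $k$. So $\phi_1=\phi_0$, and we
take the constant coefficient operator $\ell_{mn}=\phi_0+r_0$.

In the far case let $\chi_0=\min\{1,\dist(\cdot,B_m)/\rho\}$ and put
\[
r_{mn}=r_0+\mu\chi_0,\qquad b_{mn}=b_0+\chi\,(b_1-b_0),\qquad
\sigma_{mn}=\sigma_0+\chi\,(\sigma_1-\sigma_0).
\]
Here $\chi:\R^d\to[0,1]$ is a Lipschitz function, chosen below, which
equals $0$ on $B_m$ and $1$ on $B_n$. Then \eqref{promise} follows from
\eqref{ends}, and the last assertion of the theorem follows from the bound
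$2\Lambda$. By concavity, $\varpi(\rho)\min\{1,t/\rho\}\le\varpi(t)$, which
gives \eqref{rmod}.

In case (iii), the inequality $\phi_1(k)-\phi_0(k')\le t$ on $\K$ and
\eqref{beta} give $|b_1-b_0|\le3C\rho$ and
$|\sigma_1-\sigma_0|^2\le18C\rho^2$. It suffices to take $\chi=\chi_0$.

In cases (i) and (ii), write $L=L_\rho$ and
$q=\frac\nu2|\sigma_1-\sigma_0|^2$. The same inequality with $\alpha=1$
gives
\[
(b_1-b_0)\cdot h+q\le L\rho^2\qquad\text{for all }h\in B_n-B_m .
\]
Let $h_0$ be the point of $B_n-B_m$ of least norm, and put
$w=2Lh_0-(b_1-b_0)$ and $M=L\rho^2+q$. Since $h_0\cdot h\ge\rho^2$, we have
$w\cdot h\ge M$ on $B_n-B_m$. We may therefore take for $\chi(x)$ the
truncation to $[0,1]$ of
\[
\big(w\cdot x-\max_{y\in B_m}w\cdot y\big)/M .
\]
Let $z=x-y$ and $\delta=\chi(x)-\chi(y)$. Truncation is non-decreasing and
$1$-Lipschitz, so $\delta\,w\cdot z\ge M\delta^2$. The left side of
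\eqref{mono} is thus
\[
\delta(2Lh_0-w)\cdot z+q\delta^2\le2L\rho|\delta||z|-L\rho^2\delta^2
\le L\min\{|z|^2,2\rho|z|\}.
\]
Now \eqref{mono} follows from \eqref{Lrho}.
\end{proof}

For $\nu=1$ and $\kappa\equiv1$, \eqref{mono} is the monotonicity condition
under which Krylov \cite{Kr} solves It\^o equations. Combining the theorem
with Lemma \ref{chain}, we obtain the following.

\begin{corollary}\label{cor}
Assume {\rm(A1)} and {\rm(A2)}. For every $\kappa$ as in Theorem
{\rm\ref{main}(i)}, $H$ has a representation which satisfies \eqref{mono}
with $\nu=1$, \eqref{rmod} and \eqref{promise}. If $\omega$ is linear, we
may take $\kappa\equiv1$.
\end{corollary}

\begin{remark}
The corollary is sharp in two respects. Let $d=1$.

The Hamiltonian $H=\min\{1,\sqrt{|x|(1+|p|)}\}$ satisfies (A2) with
$\omega(t)=\sqrt t$. Suppose $\kappa\equiv1$ were possible. Using the bound
\eqref{easy} with $y=0$, $\alpha x^2=\eps$ and $x\to0$, we would get
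$\sqrt\eps\le K\eps$ for all $\eps\in(0,1)$, which is false.

Next let $\sigma(x)=\min\{|x|^{3/4},1\}$,
$b(x)=-\frac32\int_0^x\sigma'(t)^2\,dt$ and $H=\frac12\sigma^2X+bp$. By the
Cauchy--Schwarz inequality, (A2) holds with $\omega=0$. Suppose a
representation satisfied \eqref{rmod} and had uniformly Lipschitz
$\sigma_{mn}$. Taking $y=p=0$, $X=\alpha/2$, $Y=\alpha$ and
$\alpha\to\infty$, we would get $|x|^{3/2}=O(x^2)$ near $0$. Thus (A2)
controls the drift and the diffusion only jointly.
\end{remark}

To obtain compact action spaces and bounded payoffs we need a growth
condition. Until the end of \S3, $H$ does not depend on $s$.

\medskip\noindent
(A4) There is $C>0$ such that for all $x,p,q,X,Y$ and $t\ge0$,
\[
|H(x,p,X)-H(x,q,Y)|\le C(|p-q|+|X-Y|),\qquad
|H(x,tp,tX)-tH(x,p,X)|\le C|1-t| .
\]

\begin{theorem}\label{compact}
Let $H(x,p,X)$ satisfy {\rm(A1)}. Then {\rm(A3)} and {\rm(A4)} hold if and
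only if
\begin{equation}\label{isaacs}
H(x,p,X)=\min_{u_1\in U_1}\max_{u_2\in U_2}
\big[\tfrac12\tr(a(x,u_1,u_2)X)+b(x,u_1,u_2)\cdot p+r(x,u_1,u_2)\big],
\end{equation}
where $U_1,U_2$ are compact metric spaces, $a=\sigma\sigma^*$, and
$\sigma,b,r$ are bounded, continuous, and Lipschitz in $x$ uniformly in
$u_1,u_2$. In that case $a,b,r$ can be chosen smooth in $x$, with each
$x$-derivative bounded uniformly in $u_1,u_2$.
\end{theorem}

\begin{proof}
That \eqref{isaacs} implies (A3) and (A4) is immediate from Lemma
\ref{bures}. Conversely, assume both with the same $C$. For $t\ne0$ put
$G(x,t,p,X)=|t|H(x,p/|t|,X/|t|)$. By (A4), $G(x,\cdot)$ extends to a
positively homogeneous $C$-Lipschitz function on $\mathcal E$. Fix
$(x,p,X)$ and $(y,q,Y)$, and put $\rho=|x-y|$. Let $\K$ consist of all
$(k,k',u)$ with $k=(t,z,Z)$, $k'=(t,z,Z')$ such that, for some $\alpha>0$,
\[
Z\preceq_\alpha Z',\qquad u\ge C\alpha\rho^2+C\rho(|t|+|z|).
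\]
By (A3), $G(x,k)-G(y,k')\le u$ on $\K$. Let $J$ be the segment from
$((1,p,X),0)$ to $(0,(1,q,Y))$. By homogeneity $g(k,k')=G(x,k)-G(y,k')$ is
affine on $J$, and Lemma \ref{sep} applies with $\Lambda=C$. As in Step 3
above, with $r_i$ now the coefficient of $t$, we obtain triples
$f_i=(\sigma_i,b_i,r_i)$, $i=0,1$, such that
\[
\tfrac12\tr(\sigma_1\sigma_1^*X)+b_1\cdot p+r_1\ge H(x,p,X),\qquad
\tfrac12\tr(\sigma_0\sigma_0^*Y)+b_0\cdot q+r_0\le H(y,q,Y),
\]
$|f_i|\le C'$ and $|f_1-f_0|\le C'(\rho\wedge1)$. Here $C'$ depends only on
$C$ and $d$. Put $f\equiv f_0$ if $\rho=0$, and otherwise
\[
f(z)=f_0+\frac{\sin(e\cdot(z-y))}{\sin(\rho\wedge1)}\,(f_1-f_0),\qquad
e=\frac{\rho\wedge1}{\rho^2}\,(x-y).
\]
Then $f=(\sigma,b,r)$ satisfies $f(x)=f_1$ and $f(y)=f_0$. Since $|e|\le1$,
the derivatives of order $j\ge0$ of $(\sigma\sigma^*,b,r)$ are bounded by
constants $M_j$ depending only on $j,C,d$.

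Let $U_2$ be the set of all smooth triples $(a,b,r)$ with $a\ge0$ which
obey these bounds, regarded as linear operators $\ell$. It is convex, and
compact for locally uniform convergence. On $U_2$ this topology therefore
agrees with that of the Hilbert space $L^2(e^{-|x|^2}dx)$. Let $U_1$ be the
set of non-empty closed convex subsets $u_1$ of $U_2$ such that
$\max_{\ell\in u_1}\ell\ge H$ everywhere. It is compact in the Hausdorff
metric. To $(u_1,u_2)$ assign the point of $u_1$ nearest to $u_2$. This map
is continuous, and for fixed $u_1$ its range is $u_1$. So the right side of
\eqref{isaacs} is at least $H$.

By the previous construction, $\{\ell\in U_2:\ell(y,q,Y)\le H(y,q,Y)\}$
belongs to $U_1$ for every $(y,q,Y)$. Hence \eqref{isaacs} holds. Finally,
the square root of a non-negative matrix function is Lipschitz, with a
constant determined by a bound on its second derivatives
\cite[Theorem 5.2.3]{SV}. So we may take $\sigma=\sqrt a$.
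\end{proof}

\begin{remark}
Thus the Hamiltonians $H^+$ of \cite{GR} are exactly those satisfying (A1),
(A3) and (A4). The passage from two-point interpolation to an inf-sup
formula is that of the Kakutani--Krein lattice theorem. The kinship between
doubling of variables and coupling of diffusions, which lies behind
\eqref{beta}, is discussed in \cite{PP}.
\end{remark}

\section{Convex Hamiltonians}

A convex Hamiltonian is the support function of a convex set $A(x)$ of
triples $(a,b,r)$. To remove one player we need selections of $A$ for which
$\sqrt a$ is Lipschitz. The Steiner point, which serves for first order
equations \cite{AF,FrS}, does not give this directly, since the sets are
convex in $a$ while the metric is that of $\sqrt a$.

On $S^d_+\times\R^n$ use the metric
\[
\D((a,z),(a',z'))=\big(\beta(a,a')^2+|z-z'|^2\big)^{1/2}.
\]
Its square is jointly convex, and its closed balls are compact.

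\begin{theorem}\label{select}
Let $A(x)$, $x\in\R^d$, be non-empty closed convex subsets of
$S^d_+\times\R^n$ such that
\begin{equation}\label{haus}
\D(\zeta,A(y))\le|x-y|\qquad\text{for all }x,y\text{ and }\zeta\in A(x).
\end{equation}
Then for every $x_0$ and $\zeta_0\in A(x_0)$ there is a selection
$f(x)\in A(x)$, with $f(x_0)=\zeta_0$, which is Lipschitz for $\D$ with a
constant depending only on $d$ and $n$.
\end{theorem}

We argue by induction on the number of large eigenvalues. The scheme of the
induction is modelled on Fefferman and Shvartsman \cite{FSh}. In the two
lemmas below and in the proof of the theorem, $A$ is as above, and all
unspecified constants depend only on $d$ and $n$.

\begin{lemma}\label{coarse}
There is $\eps>0$ such that, for every $\zeta_0=(a_0,z_0)\in A(x_0)$, there
is a selection $(a(x),z(x))$ on $B(x_0,\eps)$ for which
$(\sqrt{a(x)+I},z(x))$ is $C$-Lipschitz and stays within $1/10$ of
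$(\sqrt{a_0+I},z_0)$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis in which $g=a_0+I$ is diagonal, with entries
$g_i\ge1$. Define affine coordinates by
\[
T(a,z)=(T_0(a-a_0),\,z-z_0),\qquad
(T_0e)_{ij}=\frac{e_{ij}}{\sqrt{g_i}+\sqrt{g_j}},
\]
and let $\mathcal N=\{\zeta\in S^d_+\times\R^n:|T\zeta|\le1/4\}$. On
$\mathcal N$ we have $|g^{-1/2}(a-a_0)g^{-1/2}|\le1/2$, and hence
$g/2\le a+I\le3g/2$.

Let $\zeta=(a,z)$ and $\zeta'=(a',z')$ lie in $\mathcal N$, and put
$e=a'-a$. Cut the segment from $a+I$ to $a'+I$ into $N$ equal pieces. Each
piece starts at a matrix $\ge g/2$. By Lemma \ref{bures}, for large $N$ the
$\beta$-distance between its ends is at most
\[
\big|\sqrt{g/2+e/N}-\sqrt{g/2}\,\big|=\sqrt2\,|T_0e|/N+O(N^{-2}).
\]
Summing, letting $N\to\infty$ and using \eqref{ay}, we get
\begin{equation}\label{T1}
\big|(\sqrt{a+I},z)-(\sqrt{a'+I},z')\big|\le2|T\zeta-T\zeta'| .
\end{equation}

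Next let $\zeta\in\mathcal N$, and let $\zeta'$ be any point with
$\D(\zeta,\zeta')\le1$. Take optimal factors $\sigma,\sigma'$ of $a,a'$.
Their $i$th rows have length at most $\sqrt{3g_i/2}+1\le3\sqrt{g_i}$. So
$|a_{ij}-a'_{ij}|\le3(\sqrt{g_i}+\sqrt{g_j})\beta(a,a')$, and
\begin{equation}\label{T2}
|T\zeta-T\zeta'|\le3d\,\D(\zeta,\zeta').
\end{equation}

Put $\varrho=1/40$ and $\eps=\varrho/(3d)$. For $x\in B(x_0,\eps)$ let
$Q(x)=\{k\in TA(x):|k|\le2\varrho\}$. This set is compact and convex. By
\eqref{haus} and \eqref{T2} it contains a point $k_x$ with
$|k_x|\le\varrho$. Also, for $k\in Q(x)$ and $y\in B(x_0,\eps)$ there is
$k'\in TA(y)$ with $|k-k'|\le\delta:=3d|x-y|$. The point
$(\varrho k'+\delta k_y)/(\varrho+\delta)$ lies in $Q(y)$, within $4\delta$
of $k$. So $Q$ is Lipschitz for the Euclidean Hausdorff distance.

The Steiner point of a compact convex set belongs to the set and is
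Lipschitz for this distance, with a constant depending only on the
dimension \cite[\S9.4]{AF}. Take for $(a(x),z(x))$ the image under $T^{-1}$
of the Steiner point of $Q(x)$, and use \eqref{T1}.
\end{proof}

\begin{lemma}\label{patch}
Let $\Omega$ be an open ball or $\R^d$. Let $h:\Omega\to S^d_+\times\R^n$
be $M$-Lipschitz and $\rho:\Omega\to[0,\infty)$ be $\frac14$-Lipschitz.
Suppose $h(x)\in A(x)$ whenever $\rho(x)=0$. Suppose that whenever
$\rho(x)>0$ there is an $M$-Lipschitz selection $f_x$ on
$\Omega\cap B(x,\rho(x))$ with $\D(f_x(x),h(x))\le M\rho(x)$. Then there is
a $CM$-Lipschitz selection $f$ on $\Omega$ with $\D(f,h)\le CM\rho$.
\end{lemma}

\begin{proof}
In $\{\rho>0\}$ choose a maximal family of points $x_i$ for which the balls
$B(x_i,\rho(x_i)/5)$ are disjoint. The balls $B(x_i,\rho(x_i)/2)$ cover
this set. On $\Omega\cap B_i$, where $B_i=B(x_i,\rho(x_i))$, the ratio
$\rho/\rho(x_i)$ lies in $[3/4,5/4]$. So the sets $\Omega\cap B_i$ have
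bounded overlap and are locally finite in $\{\rho>0\}$. Hence there are
functions $\chi_i$ on $\{\rho>0\}$, vanishing outside a compact subset of
$B_i$, with local Lipschitz constant $C/\rho(x_i)$ and $\sum\chi_i^2=1$.

Put $f=\sum\chi_i^2f_{x_i}$ on $\{\rho>0\}$, and $f=h$ elsewhere. By
convexity of $A(x)$ and of $\D^2$, $f$ is a selection and
$\D(f,h)\le CM\rho$.

Write $f_{x_i}=(\sigma_i^2,z_i)$ with $\sigma_i\in S^d_+$. By \eqref{ay},
$(\sigma_i,z_i)$ is $CM$-Lipschitz, and two such maps differ by at most
$CM\rho$ where both are defined. Therefore $\sum\chi_i^2z_i$,
$\bar\sigma=\sum\chi_i^2\sigma_i$ and $\chi_i(\sigma_i-\bar\sigma)$ have
local Lipschitz constant $CM$. Moreover
\[
\sum_i\chi_i^2\sigma_i^2=\bar\sigma^2+\sum_i\chi_i^2(\sigma_i-\bar\sigma)^2 .
\]
So the blocks $\bar\sigma$ and $\chi_i(\sigma_i-\bar\sigma)$, placed side
by side, form a factor of the matrix part of $f$. By Lemma \ref{bures}, $f$
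has local Lipschitz constant $CM$ on $\{\rho>0\}$.

This gives $\D(f(x),f(y))\le CM|x-y|$ if $\rho>0$ on the segment $[x,y]$.
Otherwise $\rho(x),\rho(y)\le|x-y|$, and the same bound follows by
comparing $f$ with $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{select}]
Let $\eps$ be as in Lemma \ref{coarse}. We prove the following statement
for $k=d,d-1,\dots,0$, with suitable constants $M_k$.

\smallskip
$(P_k)$ \emph{If $R>0$, $\zeta_0=(a_0,z_0)\in A(x_0)$ and $a_0$ has at
least $k$ eigenvalues $\ge R^2$, then there is an $M_k$-Lipschitz selection
$f$ on $B(x_0,\eps R)$ with $\D(f(x_0),\zeta_0)\le M_kR$.}

\smallskip
The scaling $(x,a,z)\mapsto(x/R,a/R^2,z/R)$ preserves \eqref{haus}, so we
may take $R=1$. Let $\zeta(x)=(a(x),z(x))$ be the selection of Lemma
\ref{coarse}. By Weyl's inequality, $a(x)$ has at least $k$ eigenvalues
$\ge(\sqrt2-1/10)^2-1>1/2$. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz,
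equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$, and put
\[
h(x)=\big(\chi(a(x))^2a(x),\,z(x)\big).
\]
The square root of the matrix part of $h$ is $\varphi(\sqrt{a+I})$, where
$\varphi(t)=\chi(t^2-1)\sqrt{t^2-1}$ is Lipschitz on $[1,\infty)$. A
Lipschitz function acts on symmetric matrices with the same Lipschitz
constant in the Hilbert--Schmidt norm, as one sees by using the two
eigenbases. Hence $h$ is $C$-Lipschitz for $\D$. Also
$\D(h,\zeta_0)\le C$, because $\varphi(t)-t$ is bounded and
$|\sqrt{a_0+I}-\sqrt{a_0}|\le\sqrt d$. If $k=d$, then $h=\zeta$, and
$(P_d)$ follows.

Let $k<d$ and assume $(P_{k+1})$. Let $\mu(x)^2$ be the smaller of $1/2$
and the $(k+1)$th largest eigenvalue of $a(x)$. In passing from $\zeta$ to
$h$ we alter only eigenvalues which are at most $\mu^2$. Therefore
\[
\delta(x):=\D(h(x),A(x))\le\D(h(x),\zeta(x))\le\sqrt d\,\mu(x).
\]
The function $\delta$ is $C$-Lipschitz by \eqref{haus}. Where
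$\delta(x)>0$, take a point $\zeta'\in A(x)$ nearest to $h(x)$ and put
\[
\zeta''=(1-t)\zeta'+t\zeta(x)\in A(x),\qquad
t=\frac{\delta(x)^2}{d\,\mu(x)^2}\le1 .
\]
By convexity, $\D(\zeta'',h(x))^2\le2\delta(x)^2$. The matrix part of
$\zeta''$ is at least $t\,a(x)$, so it has $k+1$ eigenvalues
$\ge\delta(x)^2/d$. Thus $(P_{k+1})$ applies at $(x,\zeta'')$ with
$R=\delta(x)/\sqrt d$. The hypotheses of Lemma \ref{patch} now hold on
$B(x_0,\eps)$, with $\rho$ a small fixed multiple of $\delta$. Since
$\delta\le\sqrt d$, that lemma gives $(P_k)$.

Finally, $(P_0)$ has no restriction on the eigenvalues. Each $A(x)$
contains a point within $|x-x_0|$ of $\zeta_0$. For $x\ne x_0$ apply
$(P_0)$ at this point with $R=|x-x_0|/(4\eps)$. Then use Lemma \ref{patch}
on $\R^d$ with $h\equiv\zeta_0$ and $\rho(x)=|x-x_0|/4$.
\end{proof}

\begin{theorem}\label{convex}
Let $H(x,p,X)$ satisfy {\rm(A1)} and be convex in $(p,X)$. Then {\rm(A3)}
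holds if and only if
\[
H(x,p,X)=\max_{u\in U}
\big[\tfrac12\tr(\sigma(x,u)\sigma(x,u)^*X)+b(x,u)\cdot p+r(x,u)\big]
\]
for some set $U$, with $\sigma,b,r$ Lipschitz in $x$ uniformly in $u$. If
{\rm(A4)} also holds, then $U$ can be taken compact metric and
$\sigma,b,r$ bounded and continuous.
\end{theorem}

\begin{proof}
The `if' part follows from Lemma \ref{bures}. Assume (A3), with its
constant $C$, and let
\[
A(x)=\{(a,b,r):\tfrac12\tr(aX)+b\cdot p+r\le H(x,p,X)\text{ for all }p,X\}.
\]
This set is closed and convex, and $a\ge0$ on it by (A1). Since $H$ is
convex, $H(x,\cdot)$ is the maximum of these affine functions. Let
$(a,b,r)\in A(x)$ and $\rho=|x-y|>0$. We claim that $A(y)$ meets the
compact convex set
\[
Q=\{(a',b',r-C\rho):a'\ge0,\ \beta(a,a')^2\le2C\rho^2,\ |b-b'|\le C\rho\}.
\]

If not, some functional $\frac12\tr(a'Y)+b'\cdot p+tr'$ has its minimum on
$Q$ strictly above its supremum on $A(y)$. Necessarily $t\ge0$. Since $r'$
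is bounded above on $A(y)$, we may increase $t$ slightly and then normalize
to $t=1$. With $m=\min_Q\tr(a'Y)$, this says that
\[
\eps_0:=\tfrac12m+b\cdot p+r-C\rho(1+|p|)-H(y,p,Y)>0 .
\]
The convex constraint $\beta(a,a')^2\le2C\rho^2$ is strict at $a'=a$, so it
has a Lagrange multiplier $\alpha\ge0$. By Lemma \ref{bures},
\[
m+2C\alpha\rho^2\le\tr(\sigma'^*Y\sigma')+\alpha|\sqrt a-\sigma'|^2
\qquad\text{for all }\sigma'\in\R^{d\times d}.
\]
In particular $Y+\alpha I\ge0$. For $\alpha'>\alpha$ define $X\in S^d$ by
$X\xi\cdot\xi=\min_\eta[Y\eta\cdot\eta+\alpha'|\xi-\eta|^2]$. Then
$X\preceq_{\alpha'}Y$, and minimizing column by column gives
$\tr(aX)\ge m+2C\alpha\rho^2$. Therefore
\[
H(x,p,X)-H(y,p,Y)\ge C\alpha\rho^2+C\rho(1+|p|)+\eps_0 .
\]
For $\alpha'$ close to $\alpha$ this contradicts (A3), and the claim follows.

After a dilation of $x$, Theorem \ref{select} applies to $A$. It gives a
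selection through each point of each $A(x)$, with a common Lipschitz
constant for $\sqrt a,b,r$. Take for $U$ the set of all selections with
this constant.

Suppose (A4) holds as well, with the same $C$. Then $a,b$ are uniformly
bounded on $A(x)$, and $r\le H(x,0,0)\le C$. Letting $t\to\infty$ in (A4)
shows that $(a,b,r)\in A(x)$ implies $(a,b,-C)\in A(x)$. So we may replace
$r$ by $\max\{r,-C\}$ and keep only the selections with $r\ge-C$. By the
Arzel\`a--Ascoli theorem they form a compact metric space.
\end{proof}

\begin{remark}\label{twist}
Under (A2) alone, a convex Hamiltonian may need both players in Corollary
\ref{cor}. Let $d=2$ and $\rho_k=2^{-k^2}$. Let $\varphi$ be bounded, odd,
continuous and non-decreasing, with $\varphi=2^{-k}$ on
$[4^{-k}\rho_k,\rho_k]$ for $k\ge1$. Put $e(x)=-1$ in the third quadrant
and $e(x)=1$ elsewhere, and let
\[
A(x)=\big\{-\big((2+t)\varphi(x_1),\,(2+e(x)t)\varphi(x_2)\big):|t|\le1\big\},
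\qquad H(x,p)=\max_{b\in A(x)}b\cdot p .
\]
On the axes $A(x)$ does not depend on $e(x)$, so $H$ is continuous. Given
$b\in A(x)$ and $y$, we can choose $b'\in A(y)$ with the same factor in
front of $\varphi$ in each coordinate $i$ for which $x_iy_i>0$. Then
$(b-b')\cdot(x-y)\le0$. So (A2) holds with $\omega=0$.

Suppose $H$ were a supremum of linear operators satisfying \eqref{mono}
with $\kappa(\rho)=\log(\mathrm e+\rho^{-2})$. Each of them has $\sigma=0$,
$r\le0$ and $b(x)\in A(x)$, so off the axes it is described by a function
$t(x)$. Put $\delta=4^{-k}$, and let $P_0,\dots,P_4$ be $\rho_k$ times
\[
(1,1),\quad(\delta,1),\quad(-\delta,\tfrac34),\quad(-\tfrac12,\delta),
\quad(-\tfrac14,-\delta).
\]
Taking $p=(1,1)$, we find an operator with $t(P_0)\le-1/2$. Apply
\eqref{mono} to consecutive points and divide by $2^{-k}\rho_k$. As
$k\to\infty$ this gives $t(P_{i+1})\le t(P_i)+o(1)$, so
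$t(P_4)\le-1/2+o(1)$. The mirror images $P_i'$ of these points in the line
$x_1=x_2$ give likewise $-t(P_4')\le-1/2+o(1)$. But \eqref{mono} at
$P_4,P_4'$ gives $t(P_4')\le t(P_4)+o(1)$, a contradiction.
\end{remark}

\section{Application to stochastic games}

We return to a general $H(x,s,p,X)$. Let $\lambda>0$, and consider the
variational inequality with bilateral constraints
\begin{equation}\label{vi}
\left.\begin{array}{ll}
\psi_2\le v\le\psi_1&\text{in }\R^d\\[2pt]
\lambda v-H(x,v,Dv,D^2v)\le0&\text{where }v>\psi_2\\[2pt]
\lambda v-H(x,v,Dv,D^2v)\ge0&\text{where }v<\psi_1
\end{array}\right\}.
\end{equation}
A subsolution is an upper semicontinuous function which satisfies the first
line, and the second in the viscosity sense. A supersolution is lower
semicontinuous and satisfies the first and third lines. A viscosity
solution is both. We assume:

\medskip\noindent
(A5) $\psi_2\le\psi_1$ are bounded and uniformly continuous. For $(s,p,X)$
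in bounded sets, $H$ is uniformly continuous in $(p,X)$, uniformly in
$(x,s)$.

\medskip
Take the representation of Corollary \ref{cor} with
$\kappa(\rho)=\log(\mathrm e+\rho^{-2})$, and write $b(x,m,n)$ for
$b_{mn}(x)$, and so on. Let $W$ be a $d$-dimensional Brownian motion on a
filtered probability space satisfying the usual conditions. A
\emph{control} is a progressively measurable process with values in a
finite subset of $\N$. For controls $u_1,u_2$ the equation
\[
dZ(t)=b(Z(t),u_1(t),u_2(t))\,dt+\sigma(Z(t),u_1(t),u_2(t))\,dW(t),
\qquad Z(0)=x,
\]
has a unique solution $Z=Z^x$. Put
$\Gamma(t)=\exp(-\int_0^t(\lambda+c(u_1,u_2))\,ds)$ and $\Gamma(\infty)=0$.
Player 1 chooses $u_1$ and a stopping time $\theta$ to minimize, and player
2 chooses $u_2$ and a stopping time $\tau$ to maximize, the payoff
\[
R=E\Big[\int_0^{\theta\wedge\tau}\Gamma(t)\,r(Z,u_1,u_2)\,dt
+\Gamma(\theta\wedge\tau)\big(\psi_1(Z(\theta))1_{\theta<\tau}
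+\psi_2(Z(\tau))1_{\tau\le\theta}\big)\Big].
\]

\begin{definition}
A \emph{feedback strategy} consists of finitely many open balls $O_i$,
actions $m_i\in\N$, and disjoint Borel sets $F_i$ with
$\overline{F_i}\subset O_i$. The player reviews the state at time $0$. If
at a review the state lies in $F_i$, he plays $m_i$ until it leaves $O_i$,
and then reviews again. If it lies in no $F_i$, he stops, and plays the
action $1$ from then on.
\end{definition}

Against a control, or against another feedback strategy, only finitely many
coefficients occur. Between two reviews of the same player the state moves
at least a fixed distance, so reviews do not accumulate. The play is thus
uniquely defined.

\begin{theorem}\label{game}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(A5)}. Then \eqref{vi} has a unique
viscosity solution $v$. For every $x$ and $\eps>0$, player $1$ has a
feedback strategy ensuring $R\le v(x)+\eps$, and player $2$ has one
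ensuring $R\ge v(x)-\eps$, against all controls and stopping times of the
opponent. In particular $v$ is the value of the game in feedback
strategies. Moreover, for each $T$,
$\sup_{t\le T}E|Z^x(t)-Z^y(t)|^2\to0$ as $|x-y|\to0$, uniformly over all
pairs of controls.
\end{theorem}

\begin{proof}
The function $g(t)=t\log(\mathrm e+1/t)$ is concave and increasing, and
$\int_0^1dt/g(t)=\infty$. By It\^o's formula, \eqref{mono} and Jensen's
inequality, $q(t)=E|Z^x(t)-Z^y(t)|^2$ satisfies
$q(t)\le|x-y|^2+2K\int_0^tg(q)\,ds$. Bihari's inequality gives the last
assertion.

We next recall the standard proof that $u\le w$ for a subsolution $u$ and a
supersolution $w$. Suppose $M=\sup(u-w)>0$. Let $(x,y)$ maximize
\[
u(x)-w(y)-\tfrac\alpha2|x-y|^2-\delta\sqrt{1+|x|^2}.
\]
The maximum $M_{\alpha,\delta}$ increases to some $M_\alpha\ge M$ as
$\delta\to0$, and $M_\alpha$ is non-increasing in $\alpha$. Since
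$\frac\alpha4|x-y|^2\le M_{\alpha/2}-M_{\alpha,\delta}$, we have
$\alpha|x-y|^2\to0$ as first $\delta\to0$ and then $\alpha\to\infty$.
Eventually $u(x)-w(y)\ge M/2$, and then $u(x)>\psi_2(x)$ and
$w(y)<\psi_1(y)$ by (A5). The theorem on sums \cite[Theorem 3.2]{CIL}
provides matrices admissible in (A2) for the two viscosity inequalities.
Subtracting these and using (A1), (A2) and (A5), we get
$\lambda M/2\le\omega(\alpha|x-y|^2+|x-y|)+o(1)$ as $\delta\to0$. This is a
contradiction.

We now construct the strategies. A \emph{patchwork} is a finite, possibly
empty, family of open balls $O_i$, functions $\phi_i\in C^2(\R^d)$ and
actions $m_i$ such that, with
$w(x)=\min\{\psi_1(x),\min_{i:x\in O_i}\phi_i(x)\}$,
\[
w\ge\psi_2,\qquad\phi_i>w\ \text{ on }\partial O_i,\qquad
\sup_n\ell_{m_in}(x,\phi_i,D\phi_i,D^2\phi_i)\le\lambda\phi_i\ \text{ in }O_i .
\]
The function $w$ is upper semicontinuous. It does not change if the balls
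are replaced by their closures, so it is continuous. The union of two
patchworks is a patchwork, whose function is the minimum of the two.

Let $F_i$ be the set of $x$ with $w(x)<\psi_1(x)$ for which $i$ is the
first index such that $x\in O_i$ and $\phi_i(x)=w(x)$. This defines a
feedback strategy for player 1. At a review with state in $F_i$ we have
$\phi_i=w$, and $\phi_i\ge w$ until the next review. Applying It\^o's
formula to $\Gamma\phi_i(Z)$ between reviews, we get
\[
w(x)\ge E\Big[\int_0^S\Gamma\,r\,dt+\Gamma(S)w(Z(S))\Big],
\qquad S=\theta\wedge\tau\wedge T,
\]
for every control and stopping time of player 2. Let $T\to\infty$. Since
$w\ge\psi_2$, and $w=\psi_1$ when player 1 stops, we obtain $R\le w(x)$.

Let $\overline w$ be the infimum of $w$ over all patchworks. It is upper
semicontinuous and lies between $\psi_2$ and $\psi_1$. We claim that it is
a subsolution. Otherwise some $\phi\in C^2(\R^d)$ touches $\overline w$
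strictly from above at a point $x_0$ where $\phi>\psi_2$ and
$\lambda\phi>H(x_0,\phi,D\phi,D^2\phi)$. Choose $m$ such that
$B_m\times J_m$ contains $(x_0,\phi(x_0),D\phi(x_0),D^2\phi(x_0))$ in its
interior and $\gamma_m^+<\lambda\phi(x_0)$. Take a small ball $O$ about
$x_0$, and then a small $\delta>0$. By \eqref{promise}, $\phi-\delta$
satisfies the differential inequality of a patchwork in $O$ with action
$m$. Also $\phi-\delta\ge\psi_2$ in $O$ and $\phi-\delta>\overline w$ on
$\partial O$. By compactness of $\partial O$, some patchwork has
$w<\phi-\delta$ there. Adding $(O,\phi-\delta,m)$ to it gives
$\overline w(x_0)\le\phi(x_0)-\delta$, which is absurd.

Symmetrically, the second half of \eqref{promise} yields a supersolution
$\underline w$ which is a supremum of payoffs guaranteed by feedback
strategies of player 2. Playing the strategies against each other gives
$\underline w\le\overline w$, and comparison gives
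$\overline w\le\underline w$. So $v=\overline w=\underline w$ is a
viscosity solution with the stated properties. It is unique by comparison.
\end{proof}

\begin{remark}
The construction of the strategies follows the stochastic Perron method of
S\^irbu \cite{Si}, with feedbacks resembling those of Ancona and Bressan
\cite{AB}. For a Hamiltonian given in the form \eqref{isaacs}, the
identification of the solution of \eqref{vi} with a value of the mixed game
was conjectured in \cite{GR}; see \cite{BL,GR2,HW} for results of this
type. In Theorem \ref{game} no game is given in advance, and $H$ may grow
arbitrarily fast in $(p,X)$.
\end{remark}

\section{Conclusions}

We have shown that, for continuous proper Hamiltonians, the structure
conditions of viscosity theory are dual to the classical conditions for
pathwise uniqueness of It\^o equations. The Lipschitz form (A3) corresponds
exactly to Lipschitz coefficients. Condition (A2$_1$) with a linear modulus
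corresponds exactly to Krylov's monotonicity condition with Lipschitz
payoffs, and a general modulus costs an arbitrarily slowly diverging
factor. The condition of \cite{CIL} itself lies between the cases $\nu=3$
and $\nu=1$.

The reduction proposed in \cite{GR} is possible precisely under (A3) and
(A4). If $H$ is also convex, then results stated for Bellman equations with
bounded Lipschitz coefficients apply to it, whether or not it is given in
that form. Remark \ref{twist} shows that the removal of one player does not
extend to (A2).

The game of \S4 has infinitely many actions, and we have obtained only
$\eps$-saddle points for it. We do not know whether the compact action
spaces of Theorem \ref{compact} can always be chosen so that the minimum
and the maximum in \eqref{isaacs} commute, as they do in \eqref{rep}.

\end{document}
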